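\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\K}{\mathcal K}
\newcommand{\ep}{\epsilon}
\newcommand{\lam}{\lambda}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assump}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{Universal tail bounds for studentized martingale limits, with an application to nonlinear cointegrating regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Martingale arrays built from a nonstationary regressor and a stationary sequence converge to a stochastic integral plus a mixed normal term, and the studentized limit depends on the regression function. We ask whether one critical value can serve for all regression functions. For a scalar Brownian regressor it can, and the worst-case tail has the standard normal exponent. Uniform sub-Gaussian bounds also hold for vector Brownian motion and for all stationary reversible diffusions. In the latter class the worst-case critical value is asymptotic, at small significance levels, to $\sqrt{1+r^2}$ times the normal one, where $r$ measures the endogeneity left after averaging over the stationary sequence. If the regression function may also depend on a time trend, no universal critical value exists, however small $r>0$ is.
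\end{abstract}

\section{Introduction}

Let $\ep_{nj}$ be martingale differences with unit conditional variances, let $x_{nj}$ and $u_{nj}$ be predictable, and put
\[
S_n=\frac1{\sqrt n}\sum_{j=1}^nH(x_{nj},u_{nj})\ep_{nj},\qquad
V_n^2=\frac1n\sum_{j=1}^nH^2(x_{nj},u_{nj}).
\]
Suppose that $(n^{-1/2}\sum_{j\le nt}\ep_{nj},\,x_{n,[nt]})\Rightarrow(B_t,X_t)$, and that block averages of $H(x,u_{nj})$ and $H^2(x,u_{nj})$ converge in $L^1$ to $\widetilde H(x)$ and $\widehat H^2(x)$. Under further conditions recalled in Section \ref{s:reg}, \citet[Theorem 2.1 and Remark 2.3]{W26} shows that $(S_n,V_n^2)\to_D(S,V^2)$, where
\begin{equation}\label{limit}
S=\int_0^1\widetilde H(X_t)\,dB_t+\Big(\int_0^1(\widehat H^2-\widetilde H^2)(X_t)\,dt\Big)^{1/2}\N,\qquad
V^2=\int_0^1\widehat H^2(X_t)\,dt,
\end{equation}
and $\N$ is an independent standard normal variable. The ratio $T=S/V$ is the limit of a $t$-statistic. It is standard normal when $\widetilde H=0$, as in the mixed normal theory of \citet{W14}. In general its law depends on $H$ and on the distribution of $u_{nj}$. This paper asks how far from normal it can be: \emph{is there a finite critical value that is valid for every $H$?}

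Uniform bounds of this kind are known in simpler settings. \citet{CES} bound the quantiles of the $t$-ratio in a linear regression over a scalar local-to-unity parameter. Self-normalized sums of independent symmetric variables are uniformly sub-Gaussian \citep{Ef}, and tight self-normalized sums of iid variables are sub-Gaussian \citep{GGM}.

For general martingales there is no such bound, since one can stop when the ratio is large; see \citet[Remark 8]{DG}. The known inequalities therefore modify the denominator or contain a growing factor. \citet{DKL} give
\[
\E\exp\Big\{\frac{S^2}{4[V^2+(\E V)^2]}\Big\}\le\sqrt2 .
\]
This yields no uniform control of $T$. For Brownian $X$ and $\widehat H(x)=e^{Nx}$, for example, $V/\E V\to_P0$ as $N\to\infty$, and no deterministic number represents the size of $V$. \citet{CQRZ} obtain a scale-invariant bound of order $\log n$ for the second moment of the ratio of an $n$-step dyadic martingale, and show that this order is attained. \citet{BGR} prove sub-Gaussian concentration for Stratonovich functionals of reversible diffusions, but for the functional itself rather than a studentized ratio. We know of no earlier result giving even tightness, over all functions $h$, of
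\[
\int_0^1h(B_t)\,dB_t\Big/\Big(\int_0^1h^2(B_t)\,dt\Big)^{1/2}.
\]

The answer turns out to depend on the regressor. Let $\rho$ be the correlation between $B$ and the Brownian motion $W$ that drives $X$, and consider all functions with $|\rho||\widetilde H|\le r\widehat H$, where $0<r\le1$. Write $c^*_\alpha$ for the smallest two-sided level $\alpha$ critical value that is valid throughout a class of regressors, and $z_\alpha$ for the normal one. Theorems \ref{main}--\ref{trend} show that, as $\alpha\to0$,
\begin{equation}\label{three}
\begin{array}{ll}
c^*_\alpha\sim z_\alpha&\mbox{for scalar Brownian motion,}\\[2pt]
c^*_\alpha\sim\sqrt{1+r^2}\,z_\alpha&\mbox{for the class of stationary reversible diffusions,}\\[2pt]
c^*_\alpha=\infty&\mbox{for $X_t=(t,W_t)$.}
\end{array}
\end{equation}
The upper bounds need no smoothness, growth or moment condition on $\widetilde H$ and $\widehat H$. Section 2 states these results, Section 3 applies them to a cointegrating regression with lags, and Section 4 contains the proofs.

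We use the convention $0/0=0$. The letters $C$ and $c_0$ stand for positive constants whose values may vary, but which never depend on the integrands. The Euclidean norm is $|\cdot|$, indicators are written $I(\cdot)$, and $\Phi$ is the standard normal distribution function.

\section{Main results}

Let $(B,W)$ be a Brownian motion in $\R^{1+d}$ with respect to some filtration. Both $B$ and $W$ are standard, and $\E B_1W_1=\rho\in\R^d$, so that $|\rho|\le1$. Define $T=S/V$ by (\ref{limit}), with $\N$ independent of $(B,W,X)$.

\begin{assump}\label{a1} One of the following holds.
\begin{itemize}
\item[\bf BM.] $X_t=x_0+W_t$ for some $x_0\in\R^d$.
\item[\bf RD.] $X$ solves $dX_t=b(X_t)dt+\Sigma(X_t)dW_t$, an equation with Borel coefficients that has a pathwise unique, non-explosive strong solution for each initial law. Its transition semigroup is symmetric on $L^2(m)$ for a probability measure $m$, and $X_0$ has law $m$.
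\end{itemize}
\end{assump}

\begin{assump}\label{a2}
$\widetilde H$ and $\widehat H$ are Borel functions with $|\widetilde H|\le\widehat H$ and $V<\infty$ a.s. The number $r\in[0,1]$ satisfies $|\rho||\widetilde H|\le r\widehat H$.
\end{assump}

\begin{thm}\label{main}
Under Assumptions \ref{a1} and \ref{a2}, we have $\E\exp(aT^2)\le C$ in each of the following cases:
\begin{itemize}
\item[(i)] {\bf BM} holds, $d=1$ and $a<1/2$, with $C$ depending only on $a$;
\item[(ii)] {\bf BM} holds and $a<1/[2(1+r^2)]$, with $C$ depending only on $a$, $r$ and $d$;
\item[(iii)] {\bf RD} holds and $a<1/[2(1+r^2)]$, with $C$ depending only on $a$ and $r$.
\end{itemize}
\end{thm}

Constant functions show that the exponent in (i) is the best possible. The smaller exponent in (iii) is also sharp, for every $r$.

\begin{thm}\label{sharp}
Fix $r\in[0,1]$, and let $\pi_r(c)$ be the supremum of $\PP(|T|>c)$ over all models satisfying {\bf RD} and Assumption \ref{a2}. Then
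\[
\lim_{c\to\infty}c^{-2}\log\pi_r(c)=-\frac1{2(1+r^2)} .
\]
The same holds if the supremum is restricted to $d=2$.
\end{thm}

With a deterministic trend among the regressors, every uniform bound fails.

\begin{thm}\label{trend}
Let $d=1$ and $X_t=(t,W_t)$. Let $|\gamma|\le1$ and $r=|\rho\gamma|>0$, and let $\xi$ be any real random variable independent of $\N$. There are bounded, continuous, positive functions $h_k$ on $[0,1]\times\R$ such that the ratios $T^{(k)}$ corresponding to $\widehat H=h_k$ and $\widetilde H=\gamma h_k$ satisfy
\[
T^{(k)}\to_D\xi+\sqrt{1-r^2}\,\N .
\]
\end{thm}

\begin{rem}
One may always take $r=1$. Without the stationary component $u_{nj}$ we have $\widehat H=|\widetilde H|$, as in \citet{PP}, and the best choice is $r=|\rho|$. For $H(x,u)=h(x)K(u)$ with a stationary ergodic sequence $u_j$, it is
\[
r=|\rho|\,|\E K(u_1)|\big/[\E K^2(u_1)]^{1/2}.
\]
Thus the stationary component lowers the worst-case critical value in the second line of (\ref{three}), but it cannot repair the third line unless it makes $r$ exactly zero.
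\end{rem}

\begin{rem}
A covariance matrix for $X$ under {\bf BM} can be absorbed in the functions. By scaling, Theorem \ref{main} holds with the same constants on any interval $[0,t]$. Part (iii) involves no spectral gap or mixing rate. For a stationary Ornstein--Uhlenbeck regressor, for instance, it is uniform in the functions and in the local-to-unity parameter simultaneously.
\end{rem}

\begin{rem}
For $r=1$, Theorem \ref{trend} says that the laws of
\[
\int_0^1h(t,W_t)\,dW_t\Big/\Big(\int_0^1h^2(t,W_t)\,dt\Big)^{1/2}
\]
are dense among all probability laws on $\R$. This is reminiscent of the representation of arbitrary Wiener functionals as It\^o integrals by \citet{Du}. His integrands use the past of the path to decide when to stop, whereas ours see only the current time and position.
\end{rem}

Theorem \ref{main} also shows that the mixed normal theory is stable, uniformly in the functions. Put
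\[
\Lambda=|\rho|^2V^{-2}\int_0^1\widetilde H^2(X_t)\,dt\ \le\ r^2 .
\]

\begin{cor}\label{cor}
If Assumptions \ref{a1} and \ref{a2} hold and $V>0$ a.s., then
\[
\sup_x|\PP(T\le x)-\Phi(x)|\le C(\E\Lambda)^{1/2}\le Cr,
\]
where $C$ is absolute under {\bf RD} and depends only on $d$ under {\bf BM}.
\end{cor}

\section{A regression application}

Consider a regression on an integrated variable and its lagged differences,
\begin{equation}\label{model}
y_t=\theta f_t+\ep_t,\qquad f_t=f(x_t/\sqrt n,\Gamma_t),\qquad\Gamma_t=(\Delta x_t,\dots,\Delta x_{t-p}),\qquad 1\le t\le n.
\end{equation}
Let $\widehat\theta_n$ be the least squares estimator of the scalar $\theta$, and let
\[
T_n=\Big(\sum_{t=1}^nf_t^2\Big)^{1/2}(\widehat\theta_n-\theta).
\]
When $f$ is homogeneous in its first argument, the factor $\sqrt n$ has no effect on $T_n$.

\subsection{Assumptions on $x_t$, $\ep_t$ and $f$}

\begin{assump}\label{a3}
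The vectors $(\ep_{t-1},\nu_t)$, $t\in\mathbb Z$, are iid with zero means, unit variances and correlation $\rho$. Moreover $x_0=0$ and $\Delta x_t=\sum_{j\ge0}\phi_j\nu_{t-j}$, where $\sum|\phi_j|<\infty$ and $\phi=\sum\phi_j\ne0$.
\end{assump}

\begin{assump}\label{a4}
$f$ is Borel and continuous in its first argument, $\E\sup_{|x|\le N}f^2(x,\Gamma_0)<\infty$ for every $N$, and $\E f^2(x,\Gamma_0)>0$ for almost every $x$.
\end{assump}

\subsection{Critical values for $T_n$}

\begin{thm}\label{reg}
Let Assumption \ref{a3} hold.
\begin{itemize}
\item[(i)] There are finite numbers $c_\alpha$, depending only on $\alpha\in(0,1)$ and satisfying $c_\alpha/z_\alpha\to1$ as $\alpha\to0$, such that
\[
\limsup_{n\to\infty}\PP(|T_n|>c_\alpha)\le\alpha
\]
for every $p$ and every $f$ satisfying Assumption \ref{a4}.
\item[(ii)] Suppose instead that $f_t=h(t/n,x_t/\sqrt n)K(\Gamma_t)$, where $0<\E K^2(\Gamma_0)<\infty$ and $h$ is bounded, continuous and positive. If $\rho\,\E K(\Gamma_0)=0$, then $T_n\to_D\N$ for every $h$. Otherwise
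\[
\sup_h\,\liminf_{n\to\infty}\PP(T_n>c)=1\qquad\mbox{for every }c.
\]
\end{itemize}
\end{thm}

\begin{rem}
In (i) the critical value is universal, but $f$ is held fixed as $n\to\infty$. We have not optimized the constants, so the proof does not give a practical numerical value of $c_{0.05}$. Our results do not cover long memory regressors, whose limits are not Markov, or Wald statistics for several parameters. We also do not know the best exponent in Theorem \ref{main}(ii) when $d\ge2$.
\end{rem}

\section{Proofs}

The proof of Theorem \ref{main} uses four lemmas, which are stated where they are needed and proved in Sections \ref{s:l1}--\ref{s:l4}.

\subsection{Proofs of Theorem \ref{main} and Corollary \ref{cor}}

Put $h=\widetilde H\rho$, $q=|h|^2$ and
\[
M_t=\int_0^th(X_s)\cdot dW_s,\qquad A_t=\int_0^tq(X_s)\,ds,\qquad Z_t=M_t/\sqrt{A_t}.
\]
The process $B-\rho\cdot W$ is independent of $(X_0,W)$. Given $(X_0,W)$, therefore, $S$ is normal with mean $M_1$ and variance $V^2-A_1$. Since $\Lambda=A_1/V^2$,
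\begin{equation}\label{dec}
T=_D\big(\sqrt\Lambda\,Z_1+\sqrt{1-\Lambda}\,\N\big)I(V>0).
\end{equation}
By the Cauchy--Schwarz inequality, the square of the right side is at most $Z_1^2+\N^2$, and also at most $(1+r^2)(Z_1^2/2+\N^2)$. As $\N$ is independent of $Z_1$, it is enough to prove
\begin{equation}\label{goal}
\E e^{aZ_1^2}\le C\quad\mbox{for $0<a<1/2$ in case (i), and for $0<a<1/4$ in cases (ii) and (iii).}
\end{equation}
Corollary \ref{cor} follows from (\ref{dec}) and (\ref{goal}) as well, because the conditional distribution function of $T$ differs from $\Phi$ by at most $\sqrt\Lambda|Z_1|+2\Lambda$. This is trivial if $\Lambda>1/2$, and follows from the mean value theorem otherwise.

If $h$ is replaced by $hI(|h|\le k)$, the resulting ratios converge in probability to $Z_1$ as $k\to\infty$. By Fatou's lemma we may thus assume that $h$ is bounded. We first work at a standard exponential time $\zeta$, independent of everything else.

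\medskip\noindent{\bf Step 1: a resolvent formula.}
Write $\E_x$ for expectation when $X_0=x$. Under {\bf BM}, let $m$ be Lebesgue measure. In both cases put $\langle f,g\rangle=\int fg\,dm$. For $\lam\ge0$ define the Feynman--Kac resolvent
\[
R_\lam g(x)=\E_x\big[e^{-\lam A_\zeta}g(X_\zeta)\big]=\E_x\int_0^\infty e^{-t-\lam A_t}g(X_t)\,dt .
\]
By time reversal, $R_\lam$ is a symmetric contraction of $L^2(m)$. The Markov property gives the usual identities
\begin{equation}\label{res}
R_\lam-R_\mu=(\mu-\lam)R_\lam qR_\mu=(\mu-\lam)R_\mu qR_\lam,\qquad\lam R_\lam q=1-R_\lam1\le1 .
\end{equation}
In particular $\partial_\lam R_\lam=-R_\lam qR_\lam$ in operator norm.

Let $\tau_v=\inf\{t:A_t>v\}$. By the Dambis--Dubins--Schwarz theorem \citep[Theorem V.1.7]{RY}, $M_t=\beta_{A_t}$ for a Brownian motion $\beta$ on a possibly enlarged space. Fix $a$ in the range given in (\ref{goal}). For $u<v$ and $g\ge0$ put
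\[
F_{u,v}=\exp\Big\{\frac{a(\beta_v-\beta_u)^2}{v-u}\Big\},\qquad
\K_\lam g(x)=\E_x\int_0^\infty\lam e^{-\lam v-\tau_v}F_{0,v}\,g(X_{\tau_v})\,dv,
\]
where the integrand is zero if $\tau_v=\infty$. We have $\E_xF_{0,v}^k=(1-2ka)^{-1/2}$ when $2ka<1$, and the substitution $v=A_t$ gives
\begin{equation}\label{sub}
\E_x\int_0^\infty e^{-\lam v-\tau_v}g(X_{\tau_v})\,dv=R_\lam(qg)(x).
\end{equation}
Hence, using the Cauchy--Schwarz inequality for the second bound,
\begin{align}
\K_\lam g&\le(1-2a)^{-1/2}\sup g&&(a<1/2),\label{K1}\\
(\K_\lam g)^2&\le(1-4a)^{-1/2}\,\lam R_\lam(qg^2)&&(a<1/4).\label{K2}
\end{align}

For $\lam,\mu>0$ and $g\ge0$ we claim that
\begin{equation}\label{key}
\E_x\Big[g(X_\zeta)\iint_{0<u<v<A_\zeta}\lam e^{-\lam v-\mu(A_\zeta-v)}F_{u,v}\,du\,dv\Big]=R_\lam(q\,\K_\lam R_\mu g)(x).
\end{equation}
Indeed, $\{v<A_\zeta\}=\{\tau_v<\zeta\}$, and on this event $\beta_v-\beta_u=M_{\tau_v}-M_{\tau_u}$. Integrating out $\zeta$ and applying the strong Markov property at $\tau_v$ replaces $I(\tau_v<\zeta)e^{-\mu(A_\zeta-v)}g(X_\zeta)$ by $e^{-\tau_v}R_\mu g(X_{\tau_v})$. Integrating over $v>u$ and applying it at $\tau_u$ then gives $e^{-\lam u-\tau_u}\K_\lam R_\mu g(X_{\tau_u})$. Finally, integrate over $u$ by (\ref{sub}).

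To recover $Z_\zeta$ from the double integral we use a chaining inequality of the type due to \citet{GRR}.

\begin{lem}\label{l1}
For $0<a'<a$ there is a constant $C$ such that every continuous $\varphi:[0,1]\to\R$ satisfies
\[
e^{a'[\varphi(1)-\varphi(0)]^2}\le CJ(\varphi),\qquad
J(\varphi):=\iint_{0<u<v<1}(1-v)\exp\Big\{\frac{a[\varphi(v)-\varphi(u)]^2}{v-u}\Big\}du\,dv .
\]
\end{lem}

Let $J=J(\varphi)$ with $\varphi(v)=\beta_{vA_\zeta}/\sqrt{A_\zeta}$ if $A_\zeta>0$, and let $J=0$ otherwise. For any fixed $0<a'<a$,
\begin{equation}\label{ZJ}
e^{a'Z_\zeta^2}\le1+CJ .
\end{equation}
Take $\mu=\lam$ in (\ref{key}), rescale $u$ and $v$ by $A_\zeta$, and integrate over $\lam$. For $0<L\le\infty$ this gives
\begin{equation}\label{key2}
\E_x\Big[g(X_\zeta)\,J\int_0^{LA_\zeta}se^{-s}ds\Big]\le\int_0^LR_\lam(q\,\K_\lam R_\lam g)(x)\,d\lam .
\end{equation}

\medskip\noindent{\bf Step 2: case (iii).}
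Let $f,g\ge0$ belong to $L^2(m)$. By symmetry, (\ref{K2}) and $\lam R_\lam q\le1$,
\begin{align*}
\langle f,R_\lam(q\,\K_\lam R_\lam g)\rangle
&\le C\,\langle q,(R_\lam f)^2\rangle^{1/2}\,\big\langle q,\lam R_\lam\big(q(R_\lam g)^2\big)\big\rangle^{1/2}\\
&\le C\,\langle q,(R_\lam f)^2\rangle^{1/2}\,\langle q,(R_\lam g)^2\rangle^{1/2}.
\end{align*}
Now $\langle q,(R_\lam f)^2\rangle=-\partial_\lam\langle f,R_\lam f\rangle$, whose integral over $(0,\infty)$ is at most $\|f\|_2^2$. This is how all scales of $A_\zeta$ are summed at a bounded cost. From (\ref{ZJ}) and (\ref{key2}) with $L=\infty$ we obtain
\begin{equation}\label{expRD}
\E\big[f(X_0)\,e^{a'Z_\zeta^2}\,g(X_\zeta)\big]\le C\|f\|_2\|g\|_2,
\end{equation}
where $C$ depends only on $a$ and $a'$.

\medskip\noindent{\bf Step 3: case (i).}
In one dimension we can use (\ref{K1}) in place of (\ref{K2}), by the following estimate.

\begin{lem}\label{l2}
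Under {\bf BM} with $d=1$, for Borel $0\le g\le1$ and $\lam>0$,
\[
\sup_y\,(R_\lam g-R_{2\lam}g)(y)\le63\int_\R\Big(\sqrt{R_\lam g(y)}-\sqrt{R_{2\lam}g(y)}\Big)dy .
\]
\end{lem}

Take $g(y)=(1+y^2)^{-2}$. Subtract (\ref{key}) with $\mu=2\lam$ from (\ref{key}) with $\mu=\lam$, and integrate over $\lam$. For $0<v<A$,
\[
\int_0^\infty\lam\big(e^{-\lam A}-e^{-\lam(2A-v)}\big)d\lam=\frac1{A^2}-\frac1{(2A-v)^2}\ge\frac3{4A^2}\Big(1-\frac vA\Big).
\]
Together with (\ref{K1}), $R_\lam q\le1/\lam$ and Lemma \ref{l2}, this yields
\begin{align*}
\E_0[g(X_\zeta)J]&\le C\int_0^\infty\sup_y\,(R_\lam g-R_{2\lam}g)(y)\,\frac{d\lam}\lam\\
&\le C\int_\R\int_0^\infty\Big(\sqrt{R_\lam g(y)}-\sqrt{R_{2\lam}g(y)}\Big)\frac{d\lam}\lam\,dy
\ \le\ C\log2\int_\R\sqrt{R_0g(y)}\,dy .
\end{align*}
The last step is the telescoping (Frullani) integral of a nonincreasing function of $\lam$. Since $g(y+z)\le4g(y)(1+z^2)^2$, we have $R_0g\le Cg$, so the final integral is finite. All moments of $1/g(W_\zeta)$ are finite. Hence (\ref{ZJ}) and H\"older's inequality bound $\E_0e^{a''Z_\zeta^2}$ for every $a''<a'$. The bound does not depend on $h$, so by translation
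\begin{equation}\label{expBM}
\sup_x\E_xe^{a''Z_\zeta^2}\le C .
\end{equation}

\medskip\noindent{\bf Step 4: case (ii).}
By adding unused coordinates we may assume $d\ge3$. Step 2 does not apply, because the initial law is a point mass. Let $G$ be the density of $W_\zeta$, and put
\[
\psi_\lam=R_\lam1=1-\lam R_\lam q,\qquad G_\lam=G-\lam R_\lam(qG).
\]
By (\ref{res}) and symmetry, $R_\lam g(0)=\langle G_\lam,g\rangle$ for bounded $g$. In particular $G_\lam\ge0$, that is, $\lam R_\lam(qG)\le G$ almost everywhere.

\begin{lem}\label{l3}
Under {\bf BM} with $d\ge3$, there is $C=C(d)$ such that for $0<L<\infty$,
\[
\int_0^L\big\langle q,\ G_\lam^2/G+\psi_\lam^2G\big\rangle\,d\lam\le C\,[1-\log\psi_L(0)].
\]
\end{lem}

By (\ref{K2}) and symmetry,
\begin{align*}
R_\lam(q\,\K_\lam\psi_\lam)(0)=\langle qG_\lam,\K_\lam\psi_\lam\rangle
&\le C\,\langle q,G_\lam^2/G\rangle^{1/2}\,\langle qG,\lam R_\lam(q\psi_\lam^2)\rangle^{1/2}\\
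&\le C\,\langle q,G_\lam^2/G\rangle^{1/2}\,\langle q,\psi_\lam^2G\rangle^{1/2}.
\end{align*}
Apply (\ref{key2}) with $g=1$, Lemma \ref{l3} and (\ref{ZJ}). For $c>0$ they give
\begin{equation}\label{trunc}
\PP_0(|Z_\zeta|>c,\ LA_\zeta\ge1)\le Ce^{-a'c^2}[1-\log\psi_L(0)].
\end{equation}
Also $\PP_0(LA_\zeta<1)\le e\,\psi_L(0)$. If $\psi_L(0)=e^{-a'c^2}$ for some $L$, we use this $L$. Otherwise, by continuity, $\psi_L(0)>e^{-a'c^2}$ for all $L$; we then let $L\to\infty$ in (\ref{trunc}) and recall that $Z_\zeta=0$ when $A_\zeta=0$. In either case
\[
\PP_0(|Z_\zeta|>c)\le C(1+c^2)e^{-a'c^2}.
\]
So (\ref{expBM}) holds in case (ii) too, for every $a''<a'$.

\medskip\noindent{\bf Step 5: return to time one.}
Let $Q^{(a)}g(x)=\E_x[e^{aZ_\zeta^2}g(X_\zeta)]$. Write $\|Q^{(a)}\|$ for its operator norm on bounded functions under {\bf BM}, and on $L^2(m)$ under {\bf RD}. Since $a''<a'<a$ were arbitrary, (\ref{expRD}) and (\ref{expBM}) bound $\|Q^{(a)}\|$ for every $a$ in the range given in (\ref{goal}).

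\begin{lem}\label{l4}
For $0<a'<a$ we have $\E e^{a'Z_1^2}\le C\|Q^{(a)}\|^2$, where $C$ depends only on $a'/a$ and, under {\bf BM}, on $d$.
\end{lem}

This gives (\ref{goal}) and completes the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{sharp}}

The upper bound follows from Theorem \ref{main}(iii). For $r=0$ the lower bound is attained by $\widehat H=1$, $\widetilde H=0$. For $r>0$ we use two independent coordinates. One lives in a double well, and the martingale stops moving when it crosses the barrier. The other repeatedly raises the scale of the integrand, so that there are many opportunities for this crossing to dominate the ratio.

Let $\ell$ be large, $t_*=e^{2\ell}/8$ and $\ell_1=\ell+2\ell^{2/3}$. By scaling we may work on $[0,t_*]$. Take $B=W^{(1)}$ and $X=(Y,U)$, where $Y$ and $U$ are independent stationary solutions of
\[
dY_t=-\operatorname{sgn}(Y_t)\operatorname{sgn}(|Y_t|-\ell)\,dt+dW^{(1)}_t,\qquad
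dU_t=-\frac{U_t}{2t_*}\,dt+dW_t^{(2)}.
\]
The first equation has a unique strong solution, as its drift is bounded \citep{Zv}, and it is reversible with density proportional to $e^{-2||y|-\ell|}$. The second is reversible with law $N(0,t_*)$. Thus {\bf RD} holds. Put
\[
h_N(y,u)=N^{\lfloor u/\ell\rfloor}I(y<0),\qquad
Z^{(N)}=\int_0^{t_*}h_N(X_t)\,dB_t\Big/\Big(\int_0^{t_*}h_N^2(X_t)\,dt\Big)^{1/2}.
\]
For integers $1\le k\le\sqrt{t_*}/\ell$, let $\sigma_k=\inf\{t:U_t\ge k\ell\}$ and
\[
\overline B_s=B_{\sigma_k+s}-B_{\sigma_k}-2s,\qquad\chi_s=I(Y_{\sigma_k+s}<0,\ U_{\sigma_k+s}\ge k\ell).
\]
Let $E_k$ be the event that all of the following hold:
\begin{itemize}
\item[(a)] $U_0<0$, $\sigma_k\le t_*/2$, $U<(k+1)\ell$ on $[\sigma_k,\sigma_k+\ell_1]$, and $U\ge k\ell$ on $[\sigma_k+1,\sigma_k+\ell_1]$;
\item[(b)] $-\ell\le Y_{\sigma_k}\le-\ell+1$;
\item[(c)] $\sup_{s\le\ell_1}|\overline B_s|\le\ell^{2/3}$ and $|\int_0^{\ell_1}\chi_s\,d\overline B_s|\le\ell^{2/3}$;
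\item[(d)] $Y>0$ on $[\sigma_k+\ell_1,t_*]$.
\end{itemize}

We estimate these probabilities in turn. The first two conditions in (a) hold on $\{U_0<0,\ U_{t_*/2}>\sqrt{t_*}\}$, whose probability is a positive absolute constant. The other two hold if the increment of $W^{(2)}$ after $\sigma_k$ stays in $[-3,3]$ during $[0,1]$ and in $[1,\ell-1]$ during $[1,\ell_1]$, because the drift then moves $U$ by $O(\ell/\sqrt{t_*})<1$. By the reflection principle, (a) has probability at least $c_0\ell^{-1/2}$.

Now condition on the whole path of $U$, so that $\sigma_k$ is fixed. By stationarity, (b) has probability at least $c_0$. Condition also on the past of $(Y,B)$ at $\sigma_k$. Under the Girsanov measure that makes $\overline B$ a Brownian motion on $[0,\ell_1]$, (c) has probability $1-O(\ell^{-1/3})$ by Doob's inequality. The original measure has density $\exp(-2\overline B_{\ell_1}-2\ell_1)$ with respect to this one. Hence (c) has conditional probability at least $\frac12\exp(-2\ell_1-2\ell^{2/3})$.

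The drift of $Y$ is at least $-1$, so (b) and (c) imply $Y_{\sigma_k+\ell_1}\ge-\ell+\ell_1-\ell^{2/3}\ge1$. Let $f(y)=e^{-2y}+2e^{-2\ell}y$ on $[0,\ell]$, and $f(y)=f(\ell)$ for $y>\ell$. This function is positive, nonincreasing and $C^1$, with $f(0)=1$. On $(0,\infty)$ the generator of $Y$ applied to $f$ is at most $2e^{-2\ell}$ almost everywhere. By It\^o's formula, the probability of reaching $0$ from $y\ge1$ within time $t_*$ is at most $f(1)+2e^{-2\ell}t_*<1/2$. So (d) has conditional probability at least $1/2$, and $\PP(E_k)\ge e^{-2\ell-o(\ell)}$ uniformly in $k$.

The events $E_k$ are disjoint. Indeed, if $k<k'$, then on $E_k\cap E_{k'}$ we would have $\sigma_k+\ell_1<\sigma_{k'}\le t_*/2$ and $Y_{\sigma_{k'}}<0$, contrary to (d). Consequently
\[
\PP\Big(\bigcup_kE_k\Big)\ge e^{-\ell-o(\ell)}.
\]

On $E_k$, apply the equation for $Y$ from its last visit to $(-\infty,-\ell+1]$. This shows that $Y_{\sigma_k+s}\le-\ell+1+s+2\ell^{2/3}$ until $Y$ reaches zero. Therefore $\Theta:=\int_0^{\ell_1}\chi_sds\ge\ell-2-2\ell^{2/3}$. Along the path, $h_N$ takes finitely many values. The largest is $N^k$, and it is taken exactly at the times $\sigma_k+s$ with $s\le\ell_1$ and $\chi_s=1$. Almost surely on $E_k$, then,
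\[
\lim_{N\to\infty}Z^{(N)}=\frac{2\Theta+\int_0^{\ell_1}\chi_s\,d\overline B_s}{\sqrt\Theta}\ge2\sqrt\ell-O(\ell^{1/6}).
\]
Given a large $z$, choose $\ell=z^2/4+o(z^2)$ so that the right side exceeds $z$, and then take $N$ large. We get $\PP(Z^{(N)}>z)\ge e^{-z^2/4-o(z^2)}$.

Finally, let $\widehat H=h_N$, $\widetilde H=rh_N$ and $z=2rc/(1+r^2)$. By (\ref{dec}),
\[
\PP(T>c)\ge\PP(Z^{(N)}>z)\,\PP\Big(\N\ge\frac{c\sqrt{1-r^2}}{1+r^2}\Big)\ge\exp\Big\{-\frac{c^2}{2(1+r^2)}-o(c^2)\Big\}.\eqno\Box
\]

\subsection{Proof of Theorem \ref{trend}}

The construction imitates rejection sampling. An unwanted Brownian increment is overridden by a much larger copy of the integrand, which runs for a very short time.

Call a bounded Borel function $h\ge0$ on $[0,\tau]\times\R$ admissible if $\int_0^\tau h^2(t,\omega_t)dt$ is bounded away from zero over all continuous paths $\omega$. Put
\[
Z(h)=\int_0^\tau h(t,W_t)\,dW_t\Big/\Big(\int_0^\tau h^2(t,W_t)\,dt\Big)^{1/2},
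\]
where in this proof $W$ starts at $x$ under $\PP_x$. Fix a probability law $\nu$. We measure distances between laws in the bounded Lipschitz metric, which is convex under mixing. Let $e(h)$ be the supremum over $x$ of the distance between $\nu$ and the law of $Z(h)$ under $\PP_x$. Let $e_*$ be the infimum of $e(h)$ over admissible $h$. By Brownian scaling, $e_*$ does not depend on $\tau$. We show that $e_*=0$.

Suppose that $e_*>2\varepsilon>0$. There is a finite union $D_0$ of bounded intervals such that the law of $\N$ given $\N\in D_0$ is within $\varepsilon$ of $\nu$. To find it, approximate $\nu$ by a finitely supported law and place short intervals of suitable lengths around the atoms. Put
\[
D=D_0+L\mathbb Z,\qquad D'=[0,1/L]+L\mathbb Z.
\]
Fix $L$ so large that, for every $y\in D'$, the law of $\N$ given $y+\N\in D$ is within $2\varepsilon$ of $\nu$. By periodicity,
\[
p_*:=\inf_x\PP_x(W_1\in D',\ W_1+\N\in D)>0 .
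\]

For small $\eta>0$, take an admissible $h$ on $[0,\eta]\times\R$ with $e(h)\le e_*+\eta$. Define the admissible function
\[
h^+(t,y)=\begin{cases}
0,&0\le t<1,\\
N\,I(y\notin D')\,h(t-1,y),&1\le t<1+\eta,\\
1,&1+\eta\le t<2+\eta,\\
N^2I(y\notin D)\,h(t-2-\eta,y),&2+\eta\le t\le2+2\eta .
\end{cases}
\]
Let $\Delta=W_{2+\eta}-W_{1+\eta}$, and let $Z'$ and $Z''$ be the ratios $Z(h)$ for the paths $W_{1+\cdot}$ and $W_{2+\eta+\cdot}$. Put
\[
Z^*=\begin{cases}
\Delta,&W_1\in D',\ W_1+\Delta\in D,\\
Z',&W_1\notin D',\ W_1+\Delta\in D,\\
Z'',&W_1+\Delta\notin D .
\end{cases}
\]
The first case has probability at least $p_*$, and given that case the law of $\Delta$ is within $2\varepsilon$ of $\nu$. Given $(W_1,\Delta)$, the laws of $Z'$ and $Z''$ are within $e(h)$ of $\nu$, by independence of increments. Hence, for every $x$, the law of $Z^*$ is within $2\varepsilon p_*+(1-p_*)(e_*+\eta)$ of $\nu$.

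The sets $D$ and $D'$ have finitely many boundary points per period. Outside an event whose probability tends to zero with $\eta$, uniformly in $x$, the two indicators in $h^+(t,W_t)$ are therefore constant on their time intervals, and equal to $I(W_1\notin D')$ and $I(W_1+\Delta\notin D)$. Off this event, $Z(h^+)-Z^*\to0$ in probability as $N\to\infty$. This convergence is uniform in $x$, since $\int h^2$ lies between two positive constants. Letting $N\to\infty$ and then $\eta\to0$ gives
\[
e_*\le2\varepsilon p_*+(1-p_*)e_*,
\]
a contradiction. So $e_*=0$.

An admissible $h$ on $[0,1]\times\R$ is the almost everywhere limit of a uniformly bounded sequence of continuous positive functions, and the corresponding ratios converge in probability. Hence the laws of $Z(h)$ under $\PP_0$, for bounded continuous positive $h$, are dense in all laws. For $\widehat H=h$ and $\widetilde H=\gamma h$, conditioning on $W$ gives
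\begin{equation}\label{dec2}
T=_D\rho\gamma Z(h)+\sqrt{1-\rho^2\gamma^2}\,\N .
\end{equation}
It remains to take for $\nu$ the law of $\xi/(\rho\gamma)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{reg}}\label{s:reg}

We use the theorem of \citet{W26} in the following form. In the setting of the Introduction, $(S_n,V_n^2)\to_D(S,V^2)$ provided that:
\begin{itemize}
\item $H$, $\widetilde H$ and $\widehat H$ are continuous in $x$, and the block averages converge in $L^1$ uniformly over the blocks;
\item $\sup_{|x|\le N}H^2(x,u_{nj})$ is uniformly integrable for each $N$;
\item there are martingale differences $\eta_{nj}$, conditionally uncorrelated with $\ep_{nj}$, such that the normalized partial sums of $(\ep_{nj},\eta_{nj})$ and $x_{n,[nt]}$ converge jointly to a standard Brownian motion and a continuous process adapted to it.
\end{itemize}

Take $\mathcal F_t=\sigma\{(\ep_s,\nu_{s+1}):s\le t\}$ and $\eta_t=(\nu_{t+1}-\rho\ep_t)/\sqrt{1-\rho^2}$, omitting $\eta_t$ if $|\rho|=1$. Put $x_{nt}=x_t/(\phi\sqrt n)$, $u_{nt}=\Gamma_t$ and $H(x,u)=f(\phi x,u)$. The third condition holds with $X=W$, by the invariance principle for short memory linear processes. The first two follow from Assumption \ref{a4}, dominated convergence and the ergodic theorem. Assumption \ref{a4} also gives $V>0$ a.s., so $T_n=S_n/V_n\to_DT$. If $C_a$ is the constant in Theorem \ref{main}(i), then Markov's inequality proves (i) with
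\[
c_\alpha=1+\inf_{0<a<1/2}\big[a^{-1}\log(C_a/\alpha)\big]^{1/2}\ \sim\ \sqrt{2\log(1/\alpha)}\ \sim\ z_\alpha .
\]

For (ii), add the coordinate $t/n$ to $x_{nt}$. The limit of $T_n$ is then (\ref{dec2}) for the function $h(t,\phi x)$, with $\gamma=\E K(\Gamma_0)/[\E K^2(\Gamma_0)]^{1/2}$. It is standard normal if $\rho\gamma=0$. Otherwise apply Theorem \ref{trend} with an arbitrarily large constant $\xi$. \hfill$\Box$

\subsection{Proof of Lemma \ref{l1}}\label{s:l1}

Write $J=J(\varphi)\ge1/6$, and let $\varphi_D$ be the average of $\varphi$ over an interval $D$. Suppose that $D$ lies to the left of $D'$, that both have length at least $\eta$, and that $1-v\ge\eta$ and $v-u\le l$ on $D\times D'$. Jensen's inequality gives
\[
a(\varphi_{D'}-\varphi_D)^2\le l\log(J/\eta^3).
\]
Let $0<\delta\le1/2$, $D_k=[\delta2^{-k-1},\delta2^{-k}]$ and $D_k'=1-D_k$ for $k\ge0$. Apply the inequality to $(D_0,D_0')$ with $l=1$ and $\eta=\delta/4$. Apply it to $(D_{k+1},D_k)$ and $(D'_k,D'_{k+1})$ with $l=\delta2^{-k}$ and $\eta=l/4$. With $\Theta=\log(64J/\delta^3)>1$, summation yields
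\[
\sqrt a\,|\varphi(1)-\varphi(0)|\le\sqrt\Theta+2\sqrt\delta\sum_{k\ge0}2^{-k/2}\sqrt{\Theta+3k}\le(1+C\sqrt\delta)\sqrt\Theta,
\]
where $C$ is absolute. Choose $\delta$ so that $(1+C\sqrt\delta)^2\le a/a'$. \hfill$\Box$

\subsection{Proof of Lemma \ref{l2}}

Let $f_1=R_\lam g$, $f_2=R_{2\lam}g$ and $w=f_1-f_2$, so that $0\le w\le f_1\le1$. By (\ref{res}), $f_k=R_0(g-k\lam qf_k)$. Hence $f_k$ has a Lipschitz derivative and $f_k''=2(1+k\lam q)f_k-2g$ almost everywhere. It follows that
\begin{equation}\label{ode}
f_1''\ge-2,\qquad w''=2w+2\lam q\,(2w-f_1).
\end{equation}
Take any point at which $w$ has a value $\kappa>0$. By translation and reflection, assume that the point is $0$ and that $f_1'(0)\ge0$. Then $f_1(y)+y^2$ is convex and nondecreasing on $[0,\infty)$. Let $l$ be the largest number in $(0,1]$ such that $f_1\ge\kappa/2$ on $[0,l]$. Since $f_1(y)\ge\kappa-y^2$, we have $l^2\ge\kappa/2$. Moreover,
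\[
f_1\le2l^2\quad\mbox{on }[0,l].
\]
This is clear if $l=1$. If $l<1$, then $f_1(y)\le f_1(l)+l^2=\kappa/2+l^2$ on $[0,l]$.

Next compare $w$ with
\[
w_0(y)=\frac\kappa4\,\frac{\sinh[\sqrt2(l-y)]}{\sinh(\sqrt2\,l)},\qquad0\le y\le l,
\]
which satisfies $w_0''=2w_0$. We have $w\ge w_0$ at both endpoints. Suppose that $w<w_0$ somewhere, and take a maximal interval on which this holds. There $2w<\kappa/2\le f_1$, so (\ref{ode}) gives $(w-w_0)''\le2(w-w_0)<0$. A concave function that vanishes at the ends of an interval cannot be negative inside it. Thus $w\ge w_0$ on $[0,l]$, and on $[0,l/2]$ we get $w\ge\kappa/[8\cosh(l/\sqrt2)]\ge\kappa/11$. Therefore
\[
\int_\R\big(\sqrt{f_1}-\sqrt{f_2}\big)dy\ge\int_0^{l/2}\frac w{2\sqrt{f_1}}\,dy\ge\frac l2\cdot\frac\kappa{11}\cdot\frac1{2\sqrt2\,l}\ge\frac\kappa{63}.\eqno\Box
\]

\subsection{Proof of Lemma \ref{l3}}

Partition $\R^d\setminus\{0\}$ into the shells
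\[
D_j=\{2^{-j-1}<|x|\le2^{-j}\}\quad(j\ge0),\qquad D_j=\{|j|<|x|\le|j|+1\}\quad(j<0).
\]
The function $G$ is positive and continuous off the origin. It is of exact order $|x|^{2-d}$ at zero and $|x|^{(1-d)/2}e^{-\sqrt2|x|}$ at infinity. Hence $\sup_{D_j}G\le C\inf_{D_j}G$. Let $q_j=qI_{D_j}$, and use a superscript $j$ for objects defined with $q_j$ in place of $q$. Put $p_j=1-\psi^j_L(0)$. By (\ref{res}),
\begin{equation}\label{pj}
p_j=L\langle q_j,G_L^j\rangle=L\langle q_jG,\psi_L^j\rangle .
\end{equation}
For $f=1$ or $f=G$, the function $f_\lam=f-\lam R_\lam^j(q_jf)$ equals $\psi^j_\lam$ or $G^j_\lam$ respectively. As $q_jf$ is bounded with compact support, we may differentiate:
\[
\partial_\lam\big[\lam\langle q_jf,f_\lam\rangle\big]
=\langle q_j,f^2\rangle-2\lam\langle q_jf,R_\lam^j(q_jf)\rangle+\lam^2\langle q_j,[R_\lam^j(q_jf)]^2\rangle=\langle q_j,f_\lam^2\rangle .
\]
Thus $\int_0^L\langle q_j,f_\lam^2\rangle d\lam=L\langle q_jf,f_L\rangle$. Since $q_j\le q$, we have $\psi_\lam\le\psi^j_\lam$ and $G_\lam\le G_\lam^j$ almost everywhere. By (\ref{pj}) and the comparability of the values of $G$ on $D_j$,
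\[
\int_0^L\big\langle q_j,\ G_\lam^2/G+\psi_\lam^2G\big\rangle\,d\lam\le Cp_j .
\]
It remains to show that $\sum_jp_j\le C[1-\log\psi_L(0)]$. Each $p_j$ is at most the probability of visiting $D_j$ before $\zeta$, so $\sum_{j<0}p_j\le\E\sup_{t\le\zeta}|W_t|\le C$.

Let $\sigma_j$ be the first time at which $|X|=2^{-j}$. For $j\ge0$ put
\[
w_j(x)=1-\E_x\exp(-LA^j_{\sigma_{j-1}}).
\]
After $\sigma_{j-1}$, the functional $A^j$ grows only during passages from radius $2^{-j}$ to radius $2^{1-j}$. Under $\PP_0$, the $i$th such passage occurs with probability $2^{(2-d)i}\le2^{-i}$, and by rotation invariance its starting point is uniform on the sphere. The average of $w_j$ over that sphere is at most $w_j(0)$. Subadditivity of $s\mapsto1-e^{-s}$ therefore gives $p_j\le2w_j(0)$. The function $w_j$ is nonnegative and harmonic in $\{|x|<2^{-j-1}\}$. By Harnack's inequality,
\[
w_j(x)\ge c_0p_j\qquad\mbox{when }|x|=2^{-j-2}.
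\]
The intervals $[\sigma_{j+2},\sigma_{j-1}]$ do not overlap as $j$ runs through a residue class modulo $3$. Apply the strong Markov property along the class that carries the largest part of $\sum_{j\ge k}p_j$. For $k\ge0$ this gives
\[
\psi_L(0)\le\PP_0(\zeta<\sigma_{k-1})+\E_0e^{-LA_{\sigma_{k-1}}}\le4^{1-k}+\exp\Big(-\frac{c_0}3\sum_{j\ge k}p_j\Big),
\]
where we used $\E_0\sigma_{k-1}\le4^{1-k}$. Take the smallest $k$ with $4^{1-k}\le\psi_L(0)/2$. Then both $\sum_{j\ge k}p_j$ and $\sum_{0\le j<k}p_j\le k$ are at most $C[1-\log\psi_L(0)]$. \hfill$\Box$

\subsection{Proof of Lemma \ref{l4}}\label{s:l4}

We delete a piece of $[0,1]$ so that the two remaining pieces have independent lengths. Choose $k\ge2$ with $a(1-1/k)^2\ge a'$. Let $t_0=0$ and $t_k=1$. For $0<j<k$, let $t_j$ be uniform on $[(j-\frac14)/k,(j+\frac14)/k]$, independently of each other and of the process. The $k$ numbers $M_{t_{j-1}}+(M_1-M_{t_j})$ sum to $(k-1)M_1$, so one of them has modulus at least $(1-1/k)|M_1|$. By the Cauchy--Schwarz inequality,
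\begin{equation}\label{gap}
e^{a'Z_1^2}\le\sum_{j=1}^k\exp\big(aZ_{t_{j-1}}^2\big)\exp\Big\{\frac{a(M_1-M_{t_j})^2}{A_1-A_{t_j}}\Big\}.
\end{equation}

Let $P_t$ be the transition semigroup and $Q_tg(x)=\E_x[e^{aZ_t^2}g(X_t)]$, so that $Q^{(a)}=\int_0^\infty e^{-t}Q_t\,dt$. Write $\E'$ for averaging over the times $t_j$. On nonnegative functions, both $\E'Q_{t_{j-1}}$ and $\E'Q_{1-t_j}$ are dominated by
\[
\overline Q=\mathrm{Id}+2ke\,Q^{(a)},
\]
and $\|\overline Q\|\le C\|Q^{(a)}\|$ because $\|Q^{(a)}\|\ge1$. Put $s_j=(j-\frac12)/k$ and $P^*g=\sup_{1/(4k)\le t\le1}P_tg$, the supremum being an $m$-essential one under {\bf RD}. By the Markov property and the independence of $t_{j-1}$ and $t_j$, the $j$th term in (\ref{gap}) has expectation
\[
\E\,\E'\big[Q_{t_{j-1}}P_{s_j-t_{j-1}}\Psi_j(X_0)\big]\le\E\big[\overline QP^*\Psi_j(X_0)\big],\qquad
\Psi_j:=\E'\big[P_{t_j-s_j}Q_{1-t_j}1\big].
\]

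Under {\bf BM}, $P_t\le(4k)^{d/2}P_1$ for $1/(4k)\le t\le1$. Hence $\Psi_j\le CP_1\overline Q1$, and the expectation is at most $C\|\overline Q\|^2$.

Under {\bf RD}, we use the maximal theorem of \citet[Chapter III]{St}: for a symmetric Markov semigroup, $\|\sup_{t>0}|P_tg|\,\|_2\le C\|g\|_2$ with an absolute constant. For $g\ge0$, symmetry gives
\[
\langle g,\Psi_j\rangle=\E'\langle P_{t_j-s_j}g,\,Q_{1-t_j}1\rangle\le\langle P^*g,\overline Q1\rangle\le C\|g\|_2\|\overline Q\| .
\]
So $\|\Psi_j\|_2\le C\|\overline Q\|$. A second use of the maximal theorem gives $\langle1,\overline QP^*\Psi_j\rangle\le C\|\overline Q\|^2$, as required. \hfill$\Box$

\end{document}
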